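\documentclass{amsart}

\usepackage{amsmath,amssymb}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\oP}{\overline{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cEl}{\mathcal{E}_{\mathrm{lin}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Inversion of Abel's transform under bounded noise]
{Linear inversion of Abel's transform is not optimal under bounded noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{45E10, 65R32, 41A44, 65J20}

\keywords{Abel inversion, Legendre polynomials, Optimal recovery, Bounded noise, Lower bounds, Jung's constant}

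\begin{abstract}
We study the worst-case $L^2$ error of Abel inversion from real data known within $\eps$ in the uniform norm. We show that De Micheli's Legendre cut-off of degree $N$ amplifies such noise by exactly $\frac2\pi\sqrt{2N+1}$. On polynomials of degree at most $N$, no linear method improves this constant as $N\to\infty$. Nonlinear methods do: their optimal constant is $1/\sqrt3$ in place of $2/\pi$, and it is approached arbitrarily closely by explicit $\mathcal O(N\log N)$ algorithms. The same two constants give the minimax errors as $\eps\to0$ on classes of analytic solutions, where linearity thus costs the factor $2\sqrt3/\pi$. For data in a weighted Sobolev ball of any integer order $k\geqslant1$ we find the exact asymptotic error of linear methods. We prove that it exceeds that of nonlinear methods by a factor which is bounded away from $1$ and tends to $2\sqrt3/\pi$ as $k\to\infty$.
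\end{abstract}

\maketitle

\section{Introduction}
\label{se:introduction}

We consider the recovery of a real function $f\in L^2(0,1)$ from noisy values of its Abel transform
\begin{equation}
g(x)=(Af)(x)\doteq\int_0^x\frac{f(s)}{\sqrt{x-s}}\,\rmd s\qquad(0\leqslant x\leqslant1).
\label{abel}
\end{equation}
This equation links a radial profile to its line-of-sight integrals. Solving it amounts to taking half a derivative, so errors in $g$ are amplified. Truncated expansions in orthogonal polynomials are a standard remedy \cite{AK}. De Micheli \cite{DM} showed that the Legendre coefficients of $f$ can be obtained from $g(\sin^2(t/2))$ by one Fourier transform. He proved that the resulting cut-off $S_N$ of degree $N$ turns a noise uniformly bounded by $\eps$ into an $L^2$ error of at most $(N+1)\eps$ \cite[Remark 1]{DM}. For data with $k>1$ derivatives in a weighted $L^2$ space, and under vanishing conditions at the origin, he obtained the rate $\eps^{1-1/k}$ \cite[Proposition 4 and Theorem 5]{DM}.

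We ask how far these results can be improved for uniformly bounded noise, by this algorithm or by any other. A \emph{method} is a map $R$ from the real bounded Borel functions on $[0,1]$ to $L^2(0,1)$. It may use point values, integrals, or any other information on the data. For a class $K$ of functions with continuous Abel transform, put
\begin{equation}
\cE(K,\eps)\doteq\inf_R\ \sup\bigl\{\|f-Ry\|:\ f\in K,\ \|y-Af\|_\infty\leqslant\eps\bigr\},
\label{minimax}
\end{equation}
where $\|\cdot\|$ is the norm of $L^2(0,1)$ and $\|\cdot\|_\infty$ is the supremum over $[0,1]$. Let $\cEl(K,\eps)$ be the same infimum over linear methods, and let
\[
\omega(K,\eps)\doteq\sup\bigl\{\|f\|:\ f\in K,\ \|Af\|_\infty\leqslant\eps\bigr\}
\]
be the modulus of continuity of the inversion on $K$.

Orders of magnitude follow from known theory. Weighted singular value decompositions of $A$ go back at least to Gorenflo and Vu Kim Tuan \cite{GT}. Parseval's identity then lowers $N+1$ to $\sqrt{N+1/2}$, and the usual interpolation argument \cite{EHN} gives the exponent $1-1/(2k)$. Exact errors are also understood when both the class and the noise are described by Hilbert norms: by the theorem of Melkman and Micchelli \cite{MM}, a linear method is then optimal and its error equals the modulus of continuity. Linear methods remain optimal in problems with uniformly bounded errors in the \emph{Fourier coefficients} \cite{MO} and, under a sufficient condition, with $\ell^1$-bounded errors \cite{FL}. They are known not to be optimal in general \cite{Packel,WW}. None of these results gives the constants for bounded errors in the \emph{values} of $g$. For the space $\Pi_N$ of polynomials of degree at most $N$, the singular value decomposition places both $\cE$ and $\cEl$ between $\frac12\sqrt{2N+1}\,\eps$ and $\frac1{\sqrt2}\sqrt{2N+1}\,\eps$, and does not separate them.

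We show that neither end of this interval is the answer. As $N\to\infty$,
\begin{equation}
\frac{\omega(\Pi_N,\eps)}{\sqrt{2N+1}\,\eps}=\frac12,\qquad
\frac{\cE(\Pi_N,\eps)}{\sqrt{2N+1}\,\eps}\to\frac1{\sqrt3},\qquad
\frac{\cEl(\Pi_N,\eps)}{\sqrt{2N+1}\,\eps}\to\frac2\pi .
\label{three}
\end{equation}
In Section \ref{se:linear} we compute the norm of $S_N$, which equals $\frac2\pi\sqrt{2N+1}$ for every $N$ (Theorem \ref{th:norm}). In Section \ref{se:algorithm} we construct fast nonlinear algorithms whose constants approach $1/\sqrt3$ (Theorem \ref{th:algorithm}). In Section \ref{se:lower} we prove the lower bounds, which complete \eqref{three}, and we obtain the same three constants on classes of analytic solutions (Theorem \ref{th:analytic}). In the same section we treat the Sobolev classes of \cite{DM}. There we find the exact asymptotics of $\cEl$ as $\eps\to0$ and show that $\cE$ is asymptotically smaller for every integer $k\geqslant1$ (Theorem \ref{th:sobolev}). For fixed $k$ we bound the constant of $\cE$ on both sides but do not determine it.

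Several tools are classical. The number $2/\sqrt3$ comes from Jung's theorem in the plane \cite{Jung}, which we use through P\'al's hexagon argument \cite{Pal}. Jung's constant also governs the reconstruction of a point of $\R^d$ from noisy linear queries, studied by Filmus, Moran and Nesterova \cite{FMN}. The feature of our problem is that the \emph{planar} constant persists while the dimension tends to infinity. We also use an interpolation formula of Boas \cite[Ch.~11]{Boas}, an averaging argument modelled on the proof of minimality of the Fourier projection \cite[Ch.~6]{Cheney}, and a localization identity of the type used by Lieb and Yau \cite{LY}.

\section{Noise propagation in the inversion by Legendre expansion}
\label{se:linear}

Let $\oP_n(x)=\sqrt{2n+1}\,P_n(2x-1)$ be the orthonormal Legendre polynomials on $(0,1)$, let $c_n=(f,\oP_n)$, and put $\sigma_n\doteq n+\frac12$. To a function $g$ on $[0,1]$ we associate the function
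\begin{equation}
G(t)\doteq\sgn\bigl(\sin\tfrac t2\bigr)\,g\bigl(\sin^2\tfrac t2\bigr)\qquad(t\in\R),
\label{capital}
\end{equation}
and likewise $Y$ to $y$. It satisfies $G(-t)=-G(t)$ and $G(2\pi-t)=G(t)$. The substitution $x=\sin^2(t/2)$ carries $\rmd t$ on $(0,\pi)$ to $\rmd\mu(x)=\rmd x/\sqrt{x(1-x)}$. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and $\|\cdot\|_2$ for the $L^2$ norm in $t$, over $(0,\pi)$ or, for functions in $L^2(\R)$, over $\R$. For $G\in L^2(0,\pi)$ put
\[
b_n(G)\doteq\frac2\pi\int_0^\pi G(t)\sin\sigma_nt\,\rmd t,\qquad
\cD(G)\doteq\frac\pi2\sum_{n\geqslant0}\sigma_n\,b_n(G)^2 ,
\]
so that $G=\sum_n b_n(G)\sin\sigma_nt$.

In this notation, \cite[Theorem 1]{DM} states that $c_n=\frac12(-1)^n\sqrt{2n+1}\,b_n(G)$ whenever $g=Af$ with $f\in L^2(0,1)$. In particular
\begin{equation}
(A\oP_n)\bigl(\sin^2\tfrac t2\bigr)=\frac{2(-1)^n}{\sqrt{2n+1}}\sin\sigma_nt\quad(0\leqslant t\leqslant\pi),
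\qquad \pi\|f\|^2=\cD(G).
\label{svd}
\end{equation}
Since $A$ is bounded on $L^2(0,1)$, every $g$ with $\cD(G)<\infty$ is the transform of a unique $f\in L^2(0,1)$. The space $\Pi_N$ corresponds to the span of $\sin\sigma_0t,\dots,\sin\sigma_Nt$. The cut-off of \cite{DM} is
\[
S_Ny\doteq\frac12\sum_{n=0}^N(-1)^n\sqrt{2n+1}\;b_n(Y)\,\oP_n ,
\]
and $S_NAf=f$ for $f\in\Pi_N$.

To estimate $S_N$ we test the noise on half a period of the highest frequency. For $\sigma>0$, and with $\sinc z=\sin z/z$, define
\begin{gather*}
(T_\sigma V)(t)\doteq\frac{\sqrt2}\pi\int_0^\pi V\Bigl(t+\frac s\sigma\Bigr)e^{-\rmi s}\,\rmd s,\\
\tau(\xi)\doteq\sinc^2\frac{\pi(\xi-1)}2+\sinc^2\frac{\pi(\xi+1)}2 .
\end{gather*}
The unitary Fourier transform on $\R$ is denoted by a hat.

\begin{lemma}
\label{le:half}
Let $V$ be a real bounded Borel function on $\R$. Then:
\begin{itemize}
\item[(i)] $|T_\sigma V(t)|^2\leqslant\frac8{\pi^2}\sup_{[t,\,t+\pi/\sigma]}V^2$.
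\item[(ii)] If $V\in L^2(\R)$, then $\|T_\sigma V\|_2^2=\int\tau(\xi/\sigma)|\hat V(\xi)|^2\rmd\xi$. If $V=\sum b_n\sin\sigma_nt$, the mean of $|T_\sigma V|^2$ over a period is $\frac12\sum\tau(\sigma_n/\sigma)b_n^2$.
\item[(iii)] $\tau(\xi)\geqslant1-\frac{\pi^2}{12}(|\xi|-1)^2$ for all $\xi$. In particular, $\tau(\xi)\geqslant|\xi|$ for $|\xi|\leqslant1$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $V$ is real, for a suitable phase $a$ we have
\[
|T_\sigma V(t)|=\frac{\sqrt2}\pi\int_0^\pi V(t+s/\sigma)\cos(s-a)\,\rmd s .
\]
As $\int_0^\pi|\cos(s-a)|\,\rmd s=2$ for every $a$, this gives (i). The operator $T_\sigma$ multiplies $e^{\rmi\sigma\xi t}$ by a number of squared modulus $2\sinc^2(\pi(\xi-1)/2)$. A real function has equal energy at opposite frequencies, and (ii) follows. Finally, $\cos2z\leqslant1-2z^2+\frac23z^4$ gives $\sinc^2z\geqslant1-z^2/3$, which is the first inequality in (iii). The second follows from $1-(1-\xi)^2\geqslant\xi$ on $[0,1]$.
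\end{proof}

\begin{theorem}
\label{th:norm}
For every $N\geqslant0$,
\[
\sup_{\|y\|_\infty\leqslant1}\|S_Ny\|=\frac2\pi\sqrt{2N+1}.
\]
\end{theorem}

\begin{proof}
Let $\sigma=\sigma_N$ and $\|y\|_\infty\leqslant1$. By Lemma \ref{le:half} and $\tau\geqslant0$,
\[
\|S_Ny\|^2=\frac12\sum_{n\leqslant N}\sigma_nb_n(Y)^2
\leqslant\frac\sigma2\sum_{n\geqslant0}\tau(\sigma_n/\sigma)\,b_n(Y)^2
\leqslant\frac{8\sigma}{\pi^2}=\frac{4(2N+1)}{\pi^2}.
\]
The square wave $Y=\sgn\sin\sigma t$ has $b_N(Y)=4/\pi$ and gives equality.
\end{proof}

\section{Nonlinear inversion: Algorithm and error bound}
\label{se:algorithm}

The algorithm of this section estimates the planar vector $(G(t),G'(t)/\sigma_N)$ at each point of a grid. Every one-dimensional projection of this vector can be computed without amplifying the noise. The nonlinear step combines the projections.

For $0<a<\pi$ and $l\in\Z$ let $v_l(a)\doteq\sin^2a/(a+l\pi)^2$. For $a=0$ let $v_0=1$ and $v_l=0$ if $l\neq0$. Boas' interpolation operator is
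\[
(B_{a,\sigma}V)(t)\doteq\sum_{l\in\Z}(-1)^lv_l(a)\,V\Bigl(t+\frac{a+l\pi}\sigma\Bigr).
\]
It multiplies $e^{\rmi\sigma\xi t}$ by $\phi_a(\xi)\doteq\sum_l(-1)^lv_l(a)e^{\rmi\xi(a+l\pi)}$. We recall the proof of his formula, because we also need the remainder for $|\xi|>1$.

\begin{lemma}
\label{le:boas}
For $0\leqslant a<\pi$ we have $\sum_lv_l(a)=1$, $\phi_a(\xi+2)=e^{2\rmi a}\phi_a(\xi)$, and
\begin{equation}
|\phi_a(\xi)-\cos a-\rmi\xi\sin a|\leqslant2\,(|\xi|-1)_+\qquad(\xi\in\R).
\label{remainder}
\end{equation}
\end{lemma}

\begin{proof}
The case $a=0$ is trivial. Otherwise, with $z=a+l\pi$,
\[
\frac12\int_{-1}^1(\cos a+\rmi\xi\sin a)e^{-\rmi z\xi}\,\rmd\xi
=\frac{\sin a\sin z}{z^2}+\frac{\sin(z-a)}z=(-1)^lv_l(a).
\]
These are the Fourier coefficients on $[-1,1]$ of $e^{-\rmi a\xi}(\cos a+\rmi\xi\sin a)$, and they are summable. Hence $\phi_a(\xi)=\cos a+\rmi\xi\sin a$ on $[-1,1]$, and $\xi=1$ gives $\sum v_l=1$. The relation for $\phi_a(\xi+2)$ is clear from the series. It shows that the continuous function $\phi_a$ is $1$-Lipschitz on $\R$, and \eqref{remainder} follows.
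\end{proof}

Let $\mathbf e(a)\doteq(\cos a,\sin a)$. If $f\in\Pi_N$, $g=Af$ and $\sigma=\sigma_N$, the lemma gives
\begin{equation}
B_{a,\sigma}G(t)=\bigl(G(t),G'(t)/\sigma\bigr)\cdot\mathbf e(a).
\label{projection}
\end{equation}
For such $f$, the inequality $2\sigma_n/\sigma\leqslant1+\sigma_n^2/\sigma^2$ and \eqref{svd} also give
\begin{equation}
\|f\|^2\leqslant\frac{2N+1}4\cdot\frac1{4\pi}\int_0^{4\pi}\Bigl(G^2+\frac{G'^2}{\sigma^2}\Bigr)\rmd t .
\label{energy}
\end{equation}
For an integer $m\geqslant2$ put $a_j\doteq j\pi/m$ and $\kappa_m\doteq1/\cos(\pi/2m)$. The next lemma is a discrete form of P\'al's argument.

\begin{lemma}
\label{le:hexagon}
There is a map $J_m:\R^m\to\R^2$, computable with $\mathcal O(m)$ arithmetic operations and elementary function evaluations, such that
\[
|J_m(h)-z|\leqslant\frac{2\kappa_m}{\sqrt3}\max_{0\leqslant j<m}|h_j-z\cdot\mathbf e(a_j)|
\qquad(h\in\R^m,\ z\in\R^2).
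\]
\end{lemma}

\begin{proof}
Extend the sequence by $h_{j+m}=-h_j$, and set
\[
h(a)\doteq\frac{h_j\sin(a_{j+1}-a)+h_{j+1}\sin(a-a_j)}{\sin(\pi/m)}\qquad(a_j\leqslant a\leqslant a_{j+1}).
\]
This function is continuous and $h(a+\pi)=-h(a)$. Therefore $\sum_{i=0}^2h(a+2\pi i/3)$ has a first zero $a^*$ in $[0,\pi]$. Between consecutive multiples of $\pi/3m$ this sum is a combination of $\cos a$ and $\sin a$, so $a^*$ is found in $\mathcal O(m)$ operations. With $\mathbf e_i=\mathbf e(a^*+2\pi i/3)$, define
\[
J_m(h)\doteq\frac23\sum_{i=0}^2h(a^*+2\pi i/3)\,\mathbf e_i .
\]

Let $z\in\R^2$, and let $d$ be the maximum in the statement. The interpolation rule reproduces $z\cdot\mathbf e(a)$, and its two weights are nonnegative with sum at most $\kappa_m$. So the numbers $d_i=h(a^*+2\pi i/3)-z\cdot\mathbf e_i$ satisfy $|d_i|\leqslant\kappa_md$. By the choice of $a^*$ they sum to zero. Two of them, say $d_0$ and $d_1$, have a nonnegative product, and then $d_0^2+d_1^2\leqslant(d_0+d_1)^2=d_2^2$. Since $z=\frac23\sum(z\cdot\mathbf e_i)\mathbf e_i$, we obtain
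\[
|J_m(h)-z|^2=\frac49\Bigl|\sum_id_i\mathbf e_i\Bigr|^2=\frac23\sum_id_i^2\leqslant\frac43\kappa_m^2d^2 .\qedhere
\]
\end{proof}

Let $\sigma=\sigma_N$ and $t_i=i\pi/(m\sigma)$ for $0\leqslant i<4m\sigma$. By \eqref{capital}, the values of $Y$ on this grid of $\R/4\pi\Z$ are determined by the $\lfloor m\sigma\rfloor$ samples $y(\sin^2(t_i/2))$ with $0<t_i\leqslant\pi$. Put $\mathbf s_n(t)\doteq(\sin\sigma_nt,\frac{\sigma_n}\sigma\cos\sigma_nt)$. The method $R_{N,m}$ has three steps.

\begin{enumerate}
\item[\textbf{1.}] Compute $h_{i,j}=B_{a_j,\sigma}Y(t_i)$ for all $i$ and $0\leqslant j<m$.
\item[\textbf{2.}] Compute $z_i=J_m(h_{i,0},\dots,h_{i,m-1})$ for all $i$.
\item[\textbf{3.}] Return $R_{N,m}y=\frac12\sum_{n\leqslant N}(-1)^n\sqrt{2n+1}\,b_n^*\,\oP_n$, where
\[
b_n^*=\frac2{1+\sigma_n^2/\sigma^2}\cdot\frac1{4m\sigma}\sum_iz_i\cdot\mathbf s_n(t_i).
\]
\end{enumerate}

The shifts in $B_{a_j,\sigma}$ preserve the grid. Step 1 thus consists of $m$ circular convolutions, whose multipliers are given in closed form by Lemma \ref{le:boas}. Step 3 consists of two discrete Fourier transforms. For fixed $m$, the Legendre coefficients of $R_{N,m}y$ cost $\mathcal O(N\log N)$ operations. The noise level is not an input.

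\begin{theorem}
\label{th:algorithm}
For all $N\geqslant0$, $m\geqslant2$, $f\in\Pi_N$ and $\|y-Af\|_\infty\leqslant\eps$,
\[
\|f-R_{N,m}y\|\leqslant\frac{\kappa_m}{\sqrt3}\sqrt{2N+1}\;\eps .
\]
\end{theorem}

\begin{proof}
Let $g=Af$ and $\mathbf G=(G,G'/\sigma)=\sum_{n\leqslant N}b_n(G)\mathbf s_n$. By \eqref{projection} and $\sum v_l=1$ we have $|h_{i,j}-\mathbf G(t_i)\cdot\mathbf e(a_j)|\leqslant\eps$. Lemma \ref{le:hexagon} gives $|z_i-\mathbf G(t_i)|^2\leqslant\frac43\kappa_m^2\eps^2$ for every $i$.

For $n,l\leqslant N$ the product $\mathbf s_n\cdot\mathbf s_l$ has integer frequencies of modulus at most $2\sigma<2m\sigma$. Its mean over the grid therefore equals its mean over a period, which is $\frac12(1+\sigma_n^2/\sigma^2)$ if $n=l$ and $0$ otherwise. So $\sum b_n^*\mathbf s_n$ is the orthogonal projection of $(z_i)$ on the span of $\mathbf s_0,\dots,\mathbf s_N$, and this span contains $\mathbf G$. Hence the mean of $|\sum b_n^*\mathbf s_n-\mathbf G|^2$, over the grid or over a period, is at most $\frac43\kappa_m^2\eps^2$. Now apply \eqref{energy} to $f-R_{N,m}y$.
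\end{proof}

\section{Lower bounds and optimal stability estimates}
\label{se:lower}

All our lower bounds come from a family of solutions depending on a phase. Three equally spaced phases can share the same data. A linear method can be misled at a larger amplitude, because a square wave of height $1$ cancels a first harmonic of amplitude $4/\pi$.

\begin{proposition}
\label{pr:lower}
Let $u,v\in L^2(0,1)$ have continuous transforms with $(Au)^2+(Av)^2\leqslant r^2$ on $[0,1]$. Suppose that $f_\varphi=u\cos\varphi+v\sin\varphi$ belongs to $K$ for every $\varphi$, and let $\rho^2=\frac12(\|u\|^2+\|v\|^2)$. Then:
\begin{itemize}
\item[(i)] $\omega(K,\eps)\geqslant\rho$ if $r\leqslant\eps$;
\item[(ii)] $\cE(K,\eps)\geqslant\rho$ if $r\leqslant2\eps/\sqrt3$;
\item[(iii)] $\cEl(K,\eps)\geqslant\rho$ if $r<4\eps/\pi$.
\end{itemize}
\end{proposition}

\begin{proof}
For (i), take the one of $u,v$ with the larger norm.

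For (ii), take $\varphi=0,2\pi/3,4\pi/3$. Any two of the three functions $Af_\varphi$ differ by at most $\sqrt3\,r\leqslant2\eps$ at each point. The half-sum $y$ of their pointwise maximum and minimum is therefore within $\eps$ of all three. The three $f_\varphi$ sum to zero, so the average of $\|f_\varphi-Ry\|^2$ equals $\rho^2+\|Ry\|^2$ for any method $R$.

For (iii), let $p$ be a Fej\'er mean of $\sgn\cos\varphi$. Then $|p|\leqslant1$, and the first harmonic of $p$ is $c\cos\varphi$, where $c>r/\eps$ if the degree is large. Write $Au+\rmi Av=\varrho e^{\rmi\vartheta}$ with $0\leqslant\varrho\leqslant r$, and set
\[
y_\varphi\doteq\varrho\cos(\varphi-\vartheta)-\frac\varrho c\,p(\varphi-\vartheta).
\]
The first term is $Af_\varphi$, so $\|y_\varphi-Af_\varphi\|_\infty\leqslant\eps$. As a function of $\varphi$, $y_\varphi$ is a trigonometric polynomial with bounded Borel coefficients and no first harmonic. If $R$ is linear, $Ry_\varphi$ has no first harmonic either; no continuity of $R$ is needed, since the sum is finite. By Parseval's identity in $\varphi$, the mean of $\|f_\varphi-Ry_\varphi\|^2$ is at least the mean of $\|f_\varphi\|^2$, which is $\rho^2$.
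\end{proof}

\subsection{Polynomial and analytic solutions}

\begin{theorem}
\label{th:polynomial}
The relations \eqref{three} hold for every $\eps>0$: the first for every $N\geqslant0$, and the other two as $N\to\infty$.
\end{theorem}

\begin{proof}
If $f\in\Pi_N$ and $\|Af\|_\infty\leqslant\eps$, then \eqref{projection} gives the Bernstein--Szeg\H{o} inequality $G^2+G'^2/\sigma_N^2\leqslant\eps^2$. By \eqref{energy}, $\|f\|\leqslant\frac12\sqrt{2N+1}\,\eps$, with equality for $G=\eps\sin\sigma_Nt$. The upper bounds on $\cEl$ and $\cE$ follow from Theorem \ref{th:norm} and from Theorem \ref{th:algorithm} with $m\to\infty$.

For the lower bounds fix $\delta\in(0,1)$. Let $\psi(t)=\sum_{l=1}^L\psi_l\sin lt$ be a Fej\'er mean of $\sgn\sin t$ with $\frac12\sum\psi_l^2\geqslant1-\delta$; it satisfies $|\psi|\leqslant1$. For $N\geqslant2L$ put $\sigma=\sigma_{N-L}$ and
\begin{align*}
U(t)&=r\sin\sigma t,\\
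V(t)&=r\psi(t)\cos\sigma t=\frac r2\sum_{l=1}^L\psi_l\bigl[\sin(\sigma+l)t-\sin(\sigma-l)t\bigr].
\end{align*}
Then $U^2+V^2\leqslant r^2$, and all the frequencies are among $\sigma_{N-2L},\dots,\sigma_N$. So $U$ and $V$ correspond under \eqref{capital} to the transforms of some $u,v\in\Pi_N$. By \eqref{svd},
\begin{equation}
\rho^2\geqslant(1-\delta)\,\frac{r^2}4\,(2N-4L+1).
\label{packet}
\end{equation}
Apply Proposition \ref{pr:lower} with $r=2\eps/\sqrt3$ and with $r\uparrow4\eps/\pi$. Then let $N\to\infty$, and finally $\delta\to0$.
\end{proof}

\begin{remark}
We have $\kappa_4/\sqrt3=0.6249\ldots$ and $2/\pi=0.6366\ldots$. For all large $N$, therefore, the method $R_{N,4}$ with its $4N+2$ samples has a smaller worst-case error on $\Pi_N$ than every linear method, including those that use the whole data function.
\end{remark}

For $\alpha,\beta,M>0$ consider the class
\[
K_{\alpha,\beta}\doteq\Bigl\{f:\ \sum_{n\geqslant0}e^{2\alpha n^\beta}c_n^2\leqslant M^2\Bigr\}.
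\]
For $\beta=1$ its elements are analytic in an ellipse with foci $0$ and $1$.

\begin{theorem}
\label{th:analytic}
Fix $\alpha,\beta,M>0$, and let $N_\eps=(\alpha^{-1}\log(1/\eps))^{1/\beta}$. As $\eps\to0$,
\[
\frac{\omega(K_{\alpha,\beta},\eps)}{\sqrt{2N_\eps}\,\eps}\to\frac12,\qquad
\frac{\cE(K_{\alpha,\beta},\eps)}{\sqrt{2N_\eps}\,\eps}\to\frac1{\sqrt3},\qquad
\frac{\cEl(K_{\alpha,\beta},\eps)}{\sqrt{2N_\eps}\,\eps}\to\frac2\pi .
\]
In particular, $\cEl/\cE\to2\sqrt3/\pi=1.1026\ldots$.
\end{theorem}

\begin{proof}
Fix $\delta\in(0,1)$. Let $N=\lceil(1+\delta)N_\eps\rceil$, and let $f_N$ be the Legendre partial sum of $f\in K_{\alpha,\beta}$. By \eqref{svd}, both $\|f-f_N\|$ and $\|A(f-f_N)\|_\infty$ are at most
\[
2\sum_{n>N}|c_n|\leqslant2M\Bigl(\sum_{n>N}e^{-2\alpha n^\beta}\Bigr)^{1/2}=\mathcal O\bigl(e^{-\alpha'N^\beta}\bigr)
\]
for every $\alpha'<\alpha$. Choosing $\alpha'(1+\delta)^\beta>\alpha$ makes this $o(\eps)$, uniformly in $f$. Data for $f$ with noise $\eps$ are thus data for $f_N$ with noise $(1+o(1))\eps$. The three upper bounds follow from Theorem \ref{th:polynomial} as $\delta\to0$.

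Now let $N=\lfloor(1-\delta)N_\eps\rfloor$, and take the family $f_\varphi$ from the proof of that theorem, with $r\leqslant4\eps/\pi$. The first relation in \eqref{three} gives $\|f_\varphi\|^2\leqslant r^2(2N+1)/4$. Hence
\[
\sum_ne^{2\alpha n^\beta}(f_\varphi,\oP_n)^2=\mathcal O\bigl(N\eps^{2-2(1-\delta)^\beta}\bigr)\to0 .
\]
So the family lies in $K_{\alpha,\beta}$ for small $\eps$. Proposition \ref{pr:lower} and \eqref{packet} give the three lower bounds as $\delta\to0$.
\end{proof}

\subsection{Data of finite smoothness}

Fix an integer $k\geqslant1$ and $M>0$. As in \cite{DM}, let $H^k_\mu$ be the Sobolev space with norm $\sum_{j=0}^k\|g^{(j)}\|_\mu$. Put
\[
X\doteq\{g\in H^k_\mu:\ g(0)=0\},\qquad
W_k\doteq\{f:\ Af\in X,\ \|Af\|_{H^k_\mu}\leqslant M\}.
\]
If $G\in H^1(0,\pi)$ and $G(0)=0$, integration by parts gives $G'=\sum\sigma_nb_n(G)\cos\sigma_nt$, and hence
\begin{equation}
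\cD(G)\leqslant\|G\|_2\,\|G'\|_2 .
\label{cs}
\end{equation}
In particular $X$ lies in the range of $A$, and $W_k$ is bounded in $L^2(0,1)$. We use the notation
\begin{gather*}
\theta\doteq1-\frac1{2k},\qquad w(t)\doteq\frac{\rmd x}{\rmd t}=\frac{\sin t}2,\\
I_k\doteq\int_0^\pi w^{1/\theta}\,\rmd t=\int_0^1[x(1-x)]^{1/(4k-2)}\,\rmd x .
\end{gather*}
To an amplitude $r>0$ we attach a frequency $\lambda(r)$ and an error $\Delta(r)>0$ by
\begin{equation}
\lambda(r)^{2k}\,\frac{I_kr^2}2=M^2,\qquad
\pi\Delta(r)^2=\lambda(r)\,\frac{I_kr^2}2=\Bigl(\frac{I_kr^2}2\Bigr)^{\theta}M^{1/k}.
\label{scale}
\end{equation}

\begin{proposition}
\label{pr:soblower}
As $\eps\to0$,
\[
\cE(W_k,\eps)\geqslant(1-o(1))\,\Delta(2\eps/\sqrt3),\qquad
\cEl(W_k,\eps)\geqslant(1-o(1))\,\Delta(4\eps/\pi).
\]
\end{proposition}

\begin{proof}
Let $r$ be a fixed multiple of $\eps$, and let $\lambda=\lambda(r)$. Then $\lambda\to\infty$ and $r\lambda^k$ is constant. Take $\psi\in C_c^\infty(0,\pi)$ with $0\leqslant\psi\leqslant1$, and put $\gamma=I_k^{-1}\int\psi^2w^{1/\theta}<1$. Let $\Phi'=w^{1/\theta}$ and $U+\rmi V=r\psi e^{\rmi\lambda\Phi}$ on $(0,\pi)$. Let $u,v$ be the corresponding solutions, and let $g_\varphi=Af_\varphi$.

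Since $\rmd/\rmd x=w^{-1}\rmd/\rmd t$, we have $g_\varphi^{(j)}=\mathcal O(1/\lambda)$ for $j<k$, and
\[
g_\varphi^{(k)}=r\lambda^k\psi\,w^{k(1/\theta-1)}\cos(\lambda\Phi-\varphi+k\pi/2)+\mathcal O(1/\lambda),
\]
uniformly in $t$ and $\varphi$. Now $2k(1/\theta-1)=1/\theta$. The Riemann--Lebesgue lemma therefore gives $\|g_\varphi\|_{H^k_\mu}\to\sqrt\gamma\,M$ uniformly in $\varphi$, so $f_\varphi\in W_k$ for small $\eps$.

Parseval's identity and $\int_\R|e^{\rmi\xi h}-1|^2h^{-2}\rmd h=2\pi|\xi|$ yield
\begin{equation}
\cD(G)=\frac1{2\pi}\int_0^\pi\!\!\int_\R\frac{(G(t)-G(s))^2}{(t-s)^2}\,\rmd s\,\rmd t,
\label{double}
\end{equation}
where $G$ is extended with the symmetries of \eqref{capital}. Apply this to $U$ and $V$, and substitute $s=t+h/\lambda$. By Fatou's lemma,
\[
\liminf\frac{\cD(U)+\cD(V)}{r^2\lambda}
\geqslant\frac1{2\pi}\int_0^\pi\psi^2\int_\R\frac{|e^{\rmi h\Phi'}-1|^2}{h^2}\,\rmd h\,\rmd t=\gamma I_k .
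\]
Thus $\rho^2\geqslant(\gamma-o(1))\Delta(r)^2$. Apply Proposition \ref{pr:lower} and let $\gamma\to1$. In the linear case let also $r/\eps\uparrow4/\pi$.
\end{proof}

In these examples the local frequency varies with $t$. For the upper bounds we cut $(0,\pi)$ into pieces on which it can be frozen.

\begin{lemma}
\label{le:local}
Let $b,\delta>0$. There exist nonnegative $\chi_1,\dots,\chi_L\in C_c^\infty(0,\pi)$, numbers $w_j>0$, and a continuous positive function $\zeta$ on $[0,\pi]$ such that
\begin{equation}
\sum_{j=1}^Lw_j^{1/\theta}\|\chi_j\|_2^2\leqslant I_k+\delta,\qquad\int_0^\pi\zeta\,\rmd t\leqslant\delta,
\label{riemann}
\end{equation}
and such that, for all sufficiently large $\lambda$, every $g\in X$ satisfies
\begin{equation}
\begin{split}
\cD(G)\leqslant{}&\sum_{j=1}^L\lambda_j\int_\R\Bigl(\Bigl|\frac\xi{\lambda_j}\Bigr|-b\Bigl|\frac\xi{\lambda_j}\Bigr|^{2k}\Bigr)|\hat u_j(\xi)|^2\,\rmd\xi\\
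&+(b+\delta)\lambda^{1-2k}\|g^{(k)}\|_\mu^2+\lambda\int_0^\pi\zeta G^2\,\rmd t .
\end{split}
\label{local}
\end{equation}
Here $\lambda_j=\lambda w_j^{1/\theta}$, and $u_j=\chi_jG$ is extended by zero outside $(0,\pi)$.
\end{lemma}

\begin{proof}
For small $\eta>0$ take smooth nonnegative $\chi_0,\dots,\chi_{L+1}$ on $[0,\pi]$ with $\sum\chi_j^2=1$, each supported in an interval of length at most $\eta$, with $\chi_0=1$ near $0$ and $\chi_{L+1}=1$ near $\pi$. Let $w_j$ be the maximum of $w$ on the support of $\chi_j$, and define $\lambda_j,u_j$ for all $0\leqslant j\leqslant L+1$. The first inequality in \eqref{riemann} holds for small $\eta$, by uniform continuity of $w^{1/\theta}$. Below, $C$ may depend on $k,b,\delta$ and the partition, but not on $g$ or $\lambda$.

Extend the $\chi_j$ to even $2\pi$-periodic functions. Then
\begin{multline*}
\sum_j\bigl(\chi_j(t)G(t)-\chi_j(s)G(s)\bigr)^2\\
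=(G(t)-G(s))^2+G(t)G(s)\sum_j(\chi_j(t)-\chi_j(s))^2 .
\end{multline*}
The last sum, divided by $(t-s)^2$, is at most $C/(1+(t-s)^2)$. So \eqref{double} and the Cauchy--Schwarz inequality give
\begin{equation}
\cD(G)\leqslant\sum_{j=0}^{L+1}\cD(u_j)+C\|G\|_2^2 .
\label{l1}
\end{equation}

Let $1\leqslant j\leqslant L$. In the integral \eqref{double} for $\cD(u_j)$, the part with $s\in(0,\pi)$ is at most the integral over $\R^2$ formed with the zero extension of $u_j$, which equals $\int|\xi||\hat u_j|^2$. In the remaining part the integrand vanishes unless $|t-s|$ is at least the distance from the support of $\chi_j$ to $\{0,\pi\}$. Hence
\begin{equation}
\cD(u_j)\leqslant\int_\R|\xi|\,|\hat u_j(\xi)|^2\,\rmd\xi+C\|G\|_2^2\qquad(1\leqslant j\leqslant L).
\label{l2}
\end{equation}

For $j=0,L+1$, the function $u_j$ extends by zero to an $H^k$ function on a half-line. There the Landau--Kolmogorov inequality $\|u'\|_2\leqslant C_k\|u\|_2^{1-1/k}\|u^{(k)}\|_2^{1/k}$ holds, with $C_k$ depending only on $k$ \cite{KZ}. With \eqref{cs} and Young's inequality it gives
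\begin{equation}
\cD(u_j)\leqslant b\lambda_j^{1-2k}\|u_j^{(k)}\|_2^2+C_{k,b}\,\lambda_j\|u_j\|_2^2\qquad(j=0,L+1),
\label{l3}
\end{equation}
where $C_{k,b}$ does not depend on the partition. Note that $\lambda_j\leqslant\lambda$. We set $\zeta=C_{k,b}(\chi_0^2+\chi_{L+1}^2)+\eta$, and fix $\eta$ so small that \eqref{riemann} holds.

By the chain rule, $u_j^{(k)}$ equals $\chi_jw^kg^{(k)}$ plus a combination of $g,\dots,g^{(k-1)}$ with bounded coefficients. Since $w\leqslant w_j$ on the support of $\chi_j$,
\[
\Bigl(\sum_{j=0}^{L+1}w_j^{-2k}\|u_j^{(k)}\|_2^2\Bigr)^{1/2}\leqslant\|g^{(k)}\|_\mu+C\sum_{l<k}\|g^{(l)}\|_\mu .
\]
The space $H^k_\mu$ embeds in $H^k(0,1)$, hence compactly in $C^{k-1}[0,1]$ and in $H^{k-1}_\mu$. By Ehrling's lemma, for every $\delta'>0$,
\begin{equation}
\sum_{l<k}\|g^{(l)}\|_\mu\leqslant\delta'\|g^{(k)}\|_\mu+C_{\delta'}\|g\|_\mu .
\label{ehrling}
\end{equation}
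As $\lambda_j^{1-2k}=\lambda^{1-2k}w_j^{-2k}$, we conclude that, for $\lambda\geqslant1$,
\begin{equation}
b\sum_{j=0}^{L+1}\lambda_j^{1-2k}\|u_j^{(k)}\|_2^2\leqslant(b+\delta)\lambda^{1-2k}\|g^{(k)}\|_\mu^2+C\|G\|_2^2 .
\label{l4}
\end{equation}
Insert \eqref{l2} and \eqref{l3} in \eqref{l1}, add and subtract $b\lambda_j^{1-2k}\|u_j^{(k)}\|_2^2$ for $1\leqslant j\leqslant L$, and use \eqref{l4}. For large $\lambda$ the terms $C\|G\|_2^2$ add up to at most $\eta\lambda\|G\|_2^2$, and \eqref{local} follows.
\end{proof}

The link between \eqref{local} and Lemma \ref{le:half} is the inequality
\begin{equation}
|\xi|-\frac{\xi^{2k}}{2k}+\frac k{12}(|\xi|-1)_+^2\leqslant\theta\,\tau(\xi)\qquad(\xi\in\R).
\label{symbol}
\end{equation}
To prove it, take $\xi\geqslant0$ and write
\[
\theta-\xi+\frac{\xi^{2k}}{2k}=\frac{(\xi-1)^2}{2k}\sum_{i=0}^{2k-2}(2k-1-i)\,\xi^i .
\]
This is at least $\theta(\xi-1)^2$ for $\xi\geqslant0$, and at least $k\theta(\xi-1)^2$ for $\xi\geqslant1$. Now \eqref{symbol} follows from Lemma \ref{le:half}(iii) and $\theta(k-\pi^2/12)\geqslant k/12$.

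We also record a consequence of Lemma \ref{le:half}(i). If $\chi\in C_c^\infty(0,\pi)$ and $|V|\leqslant\eps$, then
\begin{equation}
\|T_\sigma(\chi V)\|_2^2\leqslant\frac{8\eps^2}{\pi^2}\bigl(\|\chi\|_2^2+o(1)\bigr)\qquad(\sigma\to\infty),
\label{localnoise}
\end{equation}
where the term $o(1)$ depends only on $\chi$ and $\sigma$. From now on $\lambda=\lambda(4\eps/\pi)$, so that
\begin{equation}
D_\eps\doteq\pi\Delta(4\eps/\pi)^2=\frac8{\pi^2}I_k\lambda\eps^2=\lambda^{1-2k}M^2 .
\label{balance}
\end{equation}

\begin{proposition}
\label{pr:soblinear}
As $\eps\to0$, $\cEl(W_k,\eps)\leqslant(1+o(1))\,\Delta(4\eps/\pi)$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{le:local} with $b=1/(2k)$, and define on $L^2(0,\pi)$ the quadratic form
\[
Q(V)\doteq\theta\sum_{j=1}^L\lambda_j\|T_{\lambda_j}(\chi_jV)\|_2^2+\lambda\int_0^\pi\zeta V^2\,\rmd t .
\]
Give $L^2(0,\pi)\times L^2(\mu)$ the equivalent Hilbert norm
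\[
\|(V,h)\|_*^2\doteq Q(V)+(b+\delta)\lambda^{1-2k}\|h\|_\mu^2 .
\]
By \eqref{local}, \eqref{symbol} and Lemma \ref{le:half}(ii), $\cD(G)\leqslant\|(G,g^{(k)})\|_*^2$ for all $g\in X$ when $\eps$ is small. By \eqref{ehrling}, the pairs $(G,g^{(k)})$ with $g\in X$ form a closed subspace.

We now use penalized least squares, as in \cite{MM}. Let $(G_*,g_*^{(k)})$ be the orthogonal projection of $(Y,0)$ on that subspace, and put $Ry=A^{-1}g_*$. This method is linear. Let $f\in W_k$, $g=Af$ and $\|y-g\|_\infty\leqslant\eps$. The pair $(G_*-G,g_*^{(k)}-g^{(k)})$ is the projection of $(Y-G,-g^{(k)})$. Therefore
\[
\pi\|f-Ry\|^2\leqslant Q(Y-G)+(b+\delta)\lambda^{1-2k}M^2
\leqslant\bigl(\theta+b+\mathcal O(\delta)+o(1)\bigr)D_\eps ,
\]
by \eqref{riemann}, \eqref{localnoise} and \eqref{balance}. Here $\theta+b=1$, and $\delta$ is arbitrary.
\end{proof}

For nonlinear methods we use the standard description of a Chebyshev radius by variances. Let $F$ be a nonempty bounded subset of a Hilbert space. Let $\mathcal V$ be the supremum of $\Ex\|f-\Ex f\|^2$ over the random elements $f$ of $F$ with finitely many values. Then
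\begin{equation}
\inf_c\,\sup_{f\in F}\|f-c\|^2\leqslant\mathcal V .
\label{radius}
\end{equation}
Indeed, for $0<p<1$ choose a distribution with variance at least $\mathcal V-p^2$, and let $c$ be its mean. Mixing it with a mass $p$ at any $f\in F$ gives $(1-p)(\mathcal V-p^2)+p(1-p)\|f-c\|^2\leqslant\mathcal V$. So $\|f-c\|^2\leqslant(\mathcal V+p)/(1-p)$, and we let $p\to0$.

The next lemma carries the planar argument of Section \ref{se:algorithm} over to functions that are not band-limited. For $m\geqslant2$ put
\[
\Gamma_m\doteq\kappa_m^2(1+m^{-2}),\qquad\Lambda_m\doteq\tfrac83m^3\Gamma_m,\qquad
q_m(\xi)\doteq\frac{1+\xi^2}2-\Lambda_m(|\xi|-1)_+^2 .
\]

\begin{lemma}
\label{le:variance}
Let $0\leqslant\chi\in C_c^\infty(0,\pi)$. Let $G$ be a random element of $H^1(0,\pi)$ with finitely many values, all uniformly within $\eps$ of one Borel function $Y$. Put $u=\chi(G-\Ex G)$, extended by zero. Then, as $\sigma\to\infty$,
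\begin{align}
\Ex\int\tau(\xi/\sigma)|\hat u(\xi)|^2\,\rmd\xi&\leqslant\frac8{\pi^2}\,\eps^2\bigl(\|\chi\|_2^2+o(1)\bigr),\label{v1}\\
\Ex\int q_m(\xi/\sigma)|\hat u(\xi)|^2\,\rmd\xi&\leqslant\frac23\,\Gamma_m\,\eps^2\bigl(\|\chi\|_2^2+o(1)\bigr),\label{v2}
\end{align}
where the terms $o(1)$ depend only on $\chi$, $m$ and $\sigma$.
\end{lemma}

\begin{proof}
Let $V=G-Y$. Since $u=\chi V-\Ex(\chi V)$, we have $\Ex\|T_\sigma u\|_2^2\leqslant\Ex\|T_\sigma(\chi V)\|_2^2$. So \eqref{v1} follows from \eqref{localnoise}.

For \eqref{v2}, let $z=(u,u'/\sigma)$ and $r_j=B_{a_j,\sigma}u-z\cdot\mathbf e(a_j)$. By \eqref{remainder},
\begin{equation}
\sum_{j<m}\|r_j\|_2^2\leqslant4m\int(|\xi/\sigma|-1)_+^2\,|\hat u(\xi)|^2\,\rmd\xi .
\label{v3}
\end{equation}
The function $u-\chi V=\chi(Y-\Ex G)$ is not random, and neither are the functions $h_j=B_{a_j,\sigma}(u-\chi V)$. They satisfy $|h_j-z\cdot\mathbf e(a_j)|\leqslant\eps\chi^*+|r_j|$, where
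\[
\chi^*(t)\doteq\max_{j<m}\sum_lv_l(a_j)\,\chi\Bigl(t+\frac{a_j+l\pi}\sigma\Bigr).
\]
Each of these $m$ averages tends to $\chi$ in $L^2(\R)$ as $\sigma\to\infty$, and hence so does $\chi^*$. For almost every $t$ the vector $z(t)$ has mean zero and $J_m(h(t))$ is not random. Lemma \ref{le:hexagon} thus gives
\begin{align*}
\Ex|z(t)|^2&\leqslant\Ex|z(t)-J_m(h(t))|^2
\leqslant\frac43\kappa_m^2\,\Ex\bigl(\eps\chi^*(t)+\max_j|r_j(t)|\bigr)^2\\
&\leqslant\frac43\Gamma_m\Bigl(\eps^2\chi^*(t)^2+m^2\,\Ex\sum_jr_j(t)^2\Bigr).
\end{align*}
Integrate over $t$, divide by $2$, and use \eqref{v3} and Plancherel's theorem.
\end{proof}

\begin{proposition}
\label{pr:sobnonlinear}
Let $m\geqslant2$ and $s=k/(k+12\Lambda_m)$. Then
\[
\limsup_{\eps\to0}\frac{\cE(W_k,\eps)^2}{\Delta(4\eps/\pi)^2}\leqslant1-s+s\,\frac{\pi^2}{12}\,\Gamma_m .
\]
\end{proposition}

\begin{proof}
Add $1-s$ times \eqref{symbol} to $s$ times the inequality $|\xi|\leqslant(1+\xi^2)/2$. Since $(1-s)k/12=s\Lambda_m$, the result is
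\begin{equation}
|\xi|-b\,\xi^{2k}\leqslant(1-s)\,\theta\,\tau(\xi)+s\,q_m(\xi),\qquad b\doteq\frac{1-s}{2k}.
\label{mix}
\end{equation}
Fix $\delta>0$, and use Lemma \ref{le:local} with this $b$.

Given $y$, let $F_y=\{f\in W_k:\|y-Af\|_\infty\leqslant\eps\}$, and suppose that this set is nonempty. Let $f$ be a random element of $F_y$ with finitely many values, and let $g=Af$. A variance is at most the second moment about any fixed point. Hence $\Ex\|g^{(k)}-\Ex g^{(k)}\|_\mu^2\leqslant M^2$, and $\Ex(G-\Ex G)^2\leqslant\eps^2$ pointwise. Apply \eqref{local} to $g-\Ex g$, use \eqref{mix}, and take expectations. By Lemma \ref{le:variance}, \eqref{riemann} and \eqref{balance},
\[
\pi\,\Ex\|f-\Ex f\|^2\leqslant\Bigl((1-s)\theta+s\,\frac{\pi^2}{12}\Gamma_m+b+\mathcal O(\delta)+o(1)\Bigr)D_\eps ,
\]
uniformly in $y$ and in the distribution of $f$. Here $(1-s)\theta+b=1-s$. Take for $Ry$ a point that attains the infimum in \eqref{radius} for $F_y$ up to $\delta D_\eps$, and put $Ry=0$ if $F_y$ is empty. Letting $\eps\to0$ and then $\delta\to0$ proves the claim.
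\end{proof}

\begin{theorem}
\label{th:sobolev}
For every integer $k\geqslant1$ and every $M>0$, as $\eps\to0$,
\begin{equation}
\cEl(W_k,\eps)\sim\frac1{\sqrt\pi}\Bigl(\frac{8I_k}{\pi^2}\Bigr)^{\theta/2}M^{1-\theta}\,\eps^{\theta},
\qquad\theta=1-\frac1{2k}.
\label{exactlinear}
\end{equation}
Moreover, there are absolute constants $c<1$ and $C$ such that, for all such $k$ and $M$,
\begin{align*}
\liminf_{\eps\to0}\frac{\cE(W_k,\eps)}{\cEl(W_k,\eps)}&\geqslant\Bigl(\frac\pi{2\sqrt3}\Bigr)^{\theta},\\
\limsup_{\eps\to0}\frac{\cE(W_k,\eps)}{\cEl(W_k,\eps)}&\leqslant\min\Bigl\{c,\ \frac\pi{2\sqrt3}+Ck^{-2/5}\Bigr\}.
\end{align*}
\end{theorem}

\begin{proof}
Propositions \ref{pr:soblower} and \ref{pr:soblinear}, together with \eqref{scale}, give \eqref{exactlinear} and the lower bound on the ratio. For the upper bound use Proposition \ref{pr:sobnonlinear}. With $m=5$ we have $\pi^2\Gamma_5/12<0.95$ and $s\geqslant1/(1+12\Lambda_5)$, which gives $c$. For general $m$ we have $\Gamma_m=1+\mathcal O(m^{-2})$ and $1-s\leqslant12\Lambda_m/k=\mathcal O(m^3/k)$. The choice $m=1+\lceil k^{1/5}\rceil$ gives the second bound.
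\end{proof}

\begin{remark}
The transforms used in Proposition \ref{pr:soblower} vanish near both endpoints. Theorem \ref{th:sobolev} therefore holds unchanged on the subclass of $W_k$ defined by the vanishing conditions of \cite[Lemma 3]{DM}.
\end{remark}

\section{Conclusions}
\label{se:conclusions}

Under uniformly bounded noise, the amplification bound $N+1$ for the Legendre cut-off can be lowered to $\frac2\pi\sqrt{2N+1}$ and no further. On polynomial and analytic solutions no other linear method has a better asymptotic constant. The optimal error is smaller by the factor $\pi/(2\sqrt3)$, and it is approached by inserting a planar nonlinear step between Fourier transforms. It is in turn larger than the modulus of continuity by the factor $2/\sqrt3$, so lower bounds based on two indistinguishable solutions are not sharp there.

On the Sobolev classes $W_k$ we have found the exact linear constant, a strict asymptotic gap for every $k$, and the same limiting factor as $k\to\infty$. For small $k$ the gap that we prove is tiny (of order $10^{-5}$ for $k=1$), and the method of Proposition \ref{pr:sobnonlinear} is not given by a fast algorithm. The exact constant of $\cE(W_k,\eps)$ for fixed $k$ remains open.

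\end{document}
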